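# Local Complexity Exponents in Vapnik-Chervonenkis Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that, in a sample of size $n$, some set of a VC class has an empirical frequency exceeding its measure by a fixed $\epsilon$. The exponential rate $h_*$ of this probability is determined by the critical sets of the class. Vayatis conjectured that the remaining factor is governed by complexity exponents attached to these sets, and asked whether they define a local VC dimension. We prove that the exponents exist for every semialgebraic class and every distribution with a globally subanalytic density. Apart from the trivial case where it vanishes, the probability is $n^{\beta+o(1)}e^{-nh_*}$, and $\beta$ is the largest local exponent. No smoothness, identifiability or nondegeneracy of the class is required. We then show that the exponents are not dimensions in general. Every real number above $-1/2$ occurs, and $\beta$ can vary continuously with $\epsilon$ while the class, the distribution and the critical set stay the same. For general VC classes the exponent may fail to exist, even in VC dimension 2.

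## 1 Introduction

A Vapnik-Chervonenkis (VC) bound is the product of an exponential term and a polynomial term which reflects the capacity of the model class. The original bounds [18] were improved by Devroye [7] and Talagrand [16], and distribution-free refinements are still appearing [11]. For a given distribution, the exact exponential term was identified by Vayatis and Azencott [21] and Vayatis [19, 20]. It is the Chernoff rate of the *critical sets*, the members of the class which deviate most easily.

The polynomial term is less well understood. For a class with finitely many critical sets, Vayatis [19, formula (6)] conjectured that it behaves like $\sum_iK_i(n\epsilon^2)^{\beta_i}$, with one *complexity exponent* $\beta_i$ per critical set. He designed a simulation protocol to estimate these exponents, and left open whether they express a local VC dimension. This raises two questions: do the exponents exist, and are they dimensions?

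As far as we know, exponents have been obtained only for particular or regular families, such as the Smirnov statistic or, in the Gaussian approximation, the fields treated in [15]. For general classes only bounds are available [16, 20]. Yet many learning machines are not regular, since redundant leaves or hidden units allow a set to be modified on small pieces at arbitrary locations. For Bayesian marginal likelihoods, Watanabe [22] overcame a similar difficulty by resolving singularities, and found rational exponents. The answer for VC bounds turns out to be different.

We prove that, at fixed $\epsilon$, global and local exponents exist for all semialgebraic classes under globally subanalytic densities. This covers polynomial classifiers, decision trees, and threshold or ReLU networks of fixed size. The exponent is a dimension when the class also satisfies a doubling condition, but otherwise it can be a ratio of large deviation constants. The proof expresses the tail through a capacity at the scale $\log n/n$, and then approximates this capacity inside an o-minimal structure.

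Several of the tools have antecedents. Capacity criteria for random unions go back to Lyons [14], and second moments with truncation on overlaps are used by Bolthausen and Kistler [3]. The scarcity of traces on a small set is exploited for threshold problems in [1]. Our construction of a near-optimal measure imitates the primal-dual method for vertex cover [2]. Approximate definability of volumes, with additive error, was studied in [13].

After fixing the setting, we give the intuition on an example. We then state the results and apply them to the effective VC dimension. Complete proofs are in the **Appendix**.

## 2 Setting

### 2.1 Notations

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ on $\mathbb R^d$, and let $\mu_n$ be their empirical measure. Let $\Gamma=\{C_\theta:\theta\in\Theta\}$ have VC dimension at most $V$, where $V\ge1$. We assume that $\Theta$ and $\{(x,\theta):x\in C_\theta\}$ are Borel subsets of Euclidean spaces, so that the suprema below are universally measurable.

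Fix $\epsilon\in(0,1)$. A set $C$ *deviates* if $\mu_n(C)-\mu(C)>\epsilon$, and we put
$$\rho_n=\rho(\mu,n,\epsilon):=\mathbf{Pr}\{\text{some } C\in\Gamma \text{ deviates}\}.$$
For $0<q<1-\epsilon$, the Chernoff rate is
$$h(q):=H(q+\epsilon,q)=(q+\epsilon)\log\frac{q+\epsilon}{q}+(1-q-\epsilon)\log\frac{1-q-\epsilon}{1-q}.$$
We have $h''>0$, $h\to\infty$ at $0$, and $h'\to+\infty$ at $1-\epsilon$. Let $p_\epsilon$ be the minimizer of $h$.

We always assume that $J:=\{\mu(C):C\in\Gamma\}$ meets $(0,1-\epsilon)$, since otherwise $\rho_n=0$ for large $n$. We write $h_*$ for the infimum of $h$ on $J\cap(0,1-\epsilon)$, and $L:=\log n$.

### 2.2 Basic definitions

**Definition 2.1 (critical sets)** *The closure of $\Gamma$ for the distance $\mu(C\Delta C')$ is compact. Its elements $\gamma$ with $h(\mu(\gamma))=h_*$ are the critical sets.*

**Definition 2.2 (complexity exponent)** *When the limit exists, the complexity exponent is*
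$$\beta:=\lim_{n\to\infty}\frac{\log(\rho_ne^{nh_*})}{\log n}.$$

We refer to [8] for o-minimal structures. The word *definable* allows real parameters.

**Definition 2.3 (tame pair)** *The pair $(\Gamma,\mu)$ is tame if $\Gamma$ has a parametrization by a subset $\Theta$ of a unit cube such that:*

- *$\Theta$ and all the functions $(\theta_1,\dots,\theta_j)\mapsto\mu(C_{\theta_1}\cap\dots\cap C_{\theta_j})$ are definable in one o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$;*
- *$\mu(C_\theta\Delta C_{\theta'})\le K|\theta-\theta'|^\zeta$ for some constants $K,\zeta>0$.*

We call $\Gamma$ *semialgebraic* if $\Theta$ and $\{(x,\theta):x\in C_\theta\}$ are semialgebraic. Globally subanalytic densities include all semialgebraic densities, as well as truncations of Gaussian mixtures to a box.

## 3 Heuristics - A Critical Set with a Gap

Let $\mu$ be uniform on $[0,1]$ and let $p<p_\epsilon$. Consider the sets $[0,p]\setminus I$, where $I$ is an interval. The only critical set is $[0,p]$, and by itself it contributes about $n^{-1/2}e^{-nh_*}$. Put
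$$r=1+\frac\epsilon p,\qquad \lambda=\log\frac{(p+\epsilon)(1-p)}{p(1-p-\epsilon)},\qquad \vartheta=r(1-e^{-\vartheta}),\quad\vartheta>0.\tag{1}$$

When $[0,p]$ nearly deviates, the sample inside it resembles a Poisson process of rate $rn$. Removing $I$ gains $n|I|-n\mu_n(I)$ units of deviation, and each unit multiplies the probability by $e^\lambda$. As for maximal segmental scores [12], one location yields a gain $x$ with probability about $e^{-\vartheta x}$. There are about $n$ locations, so the best gain is $L/\vartheta$, and we expect the factor $n^{\lambda/\vartheta}$.

Thus the exponent is created by modifications of measure of order $L/n$, and counting parameters cannot predict it. In a general class such modifications overlap in complicated ways, and this is the main obstacle to proving that the exponent exists.

## 4 Complexity Exponents - Main Results

### 4.1 Existence

**Theorem 4.1** *If $(\Gamma,\mu)$ is tame, there is $\beta\in[-\frac12,V-\frac12]$ such that*
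$$\rho(\mu,n,\epsilon)=n^{\beta+o(1)}e^{-nh_*}.$$

**Theorem 4.2** *Let $(\Gamma,\mu)$ be tame. For every critical set $\gamma$ and every $\alpha>0$, there is $\beta(\gamma,\alpha)$ such that*
$$\mathbf{Pr}\{\text{some } C\in\Gamma \text{ with }\mu(C\Delta\gamma)<\alpha\text{ deviates}\}=n^{\beta(\gamma,\alpha)+o(1)}e^{-nh_*}.$$
*The local exponents $\beta(\gamma):=\lim_{\alpha\downarrow0}\beta(\gamma,\alpha)$ satisfy $\beta=\max_\gamma\beta(\gamma)$. If $\gamma$ is isolated among the critical sets, then $\beta(\gamma,\alpha)=\beta(\gamma)$ for all small $\alpha$.*

**Proposition 4.3** *If $\Gamma$ is semialgebraic and $\mu$ has a globally subanalytic density, then $(\Gamma,\mu)$ is tame.*

**Remark 4.4** *For tame pairs with finitely many critical sets, Theorem 4.2 establishes formula (6) of [19] at the level of exponents. It does not determine the constants $K_i$ or possible factors $n^{o(1)}$.*

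### 4.2 A formula for the tail

The proofs rest on a formula which holds for every VC class. Appendix A.1 shows that we may assume
$$a\le\mu(C)\le1-\epsilon-a\qquad\text{for all }C\in\Gamma,\tag{2}$$
for some $a>0$, since the other sets change $\rho_n$ only by a factor $1+o(1)$. Put $\mathrm{dist}(C,C')=n\mu(C\Delta C')/L$, and let $\Gamma(C,t)$ be the closed ball of radius $t$ for this distance.

Fix $t>0$ and a centre $C\in\Gamma$ of measure $q$. The twisted density is
$$g_C=\frac{q+\epsilon}q\ \text{ on }C,\qquad g_C=\frac{1-q-\epsilon}{1-q}\ \text{ off }C.$$
Let $\lambda$ be the logarithm of the ratio of these two values, and let $\Lambda=ng_C\,\mu$. Put $\sigma=1-2\cdot\mathbb 1_C$ and $\mathcal A=\{C\Delta C':C'\in\Gamma(C,t)\}$.

**Definition 4.5 (tilts and capacity)** *A tilt is a pair $s=(A,f)$ with $A\in\mathcal A$ and $f:A\to[0,\sqrt L]$ Borel. With $\phi(x)=x\log x-x+1$, its gain and its information on a set $B$ are*
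$$y(s)=\int_A\sigma f\,d\Lambda-n\int_A\sigma\,d\mu,\qquad I_s(B)=\int_{A\cap B}\phi(f)\,d\Lambda.$$
*For tilts $s=(A,f)$ and $s'=(A',f')$, put*
$$\kappa(s,s')=\exp\min\{I_s(A')-\lambda y(s),\ I_{s'}(A)-\lambda y(s')\}.$$
*The energy of a measure $\pi$ on tilts is $\mathcal E(\pi)=\iint\kappa\,d\pi\,d\pi$. The capacity is $\mathrm{Cap}(C,t)=1/\inf\mathcal E(\pi)$, the infimum being over finitely supported probability measures.*

A tilt describes a sample whose intensity on $A$ has been multiplied by $f$. The capacity is large when many tilts have a large gain and share little information. Let
$$\Pi_n(t)=\sup_{\mathcal N}\sum_{C\in\mathcal N}e^{-nh(\mu(C))}\,\mathrm{Cap}(C,t),$$
where $\mathcal N$ ranges over subsets of $\Gamma$ whose mutual distances exceed $3t$.

**Theorem 4.6** *Let $\Gamma$ be any VC class satisfying (2). For every $\eta>0$ there is a finite set $T$ of radii, depending only on $\eta,V,\epsilon,a$, such that for large $n$*
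$$n^{-\eta}\le\frac{\rho_n}{n^{-1/2}\max_{t\in T}\Pi_n(t)}\le n^\eta.$$

## 5 Application - The Effective VC Dimension

The protocol of [19] reads $\beta+1$ as an effective VC dimension. We now examine this interpretation.

### 5.1 When the exponent is a dimension

Let $\mathcal M(\delta)$ be the least number of balls of radius $\delta$, for the distance $\mu(C\Delta C')$, needed to cover $\{C\in\Gamma:h(\mu(C))\le h_*+\delta\}$.

**Proposition 5.1** *Let $(\Gamma,\mu)$ be tame. Assume that every ball of $\Gamma$ is covered by a bounded number of balls of half its radius. Then*
$$\beta+\frac12=\lim_{\delta\to0}\frac{\log\mathcal M(\delta)}{\log(1/\delta)}.$$

For the constrained Smirnov class $\{[0,x]:x<q\}$ under the uniform law, $\mathcal M(\delta)$ is bounded if $q<p_\epsilon$, and is of order $\delta^{-1/2}$ otherwise. Hence $\beta+1$ equals $1/2$ or $1$. The intermediate values in Table 1 of [19] are therefore finite-sample effects.

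### 5.2 When it is not

Let $\mu$ be uniform on $[0,1]$. Let $\Gamma_{p,k}$ consist of the sets obtained from $[0,p]$ by removing at most $k\ge1$ open intervals. This class is semialgebraic and has VC dimension $2k$.

**Theorem 5.2** *If $0<p<p_\epsilon$, the only critical set of $\Gamma_{p,k}$ is $[0,p]$, and with the notation (1),*
$$\beta=k\,\frac\lambda\vartheta-\frac12.$$
*In particular:*

1. *For each $\epsilon$, every real number above $-1/2$ is the exponent of some $\Gamma_{p,k}$.*
2. *Fix $p<1/2$ and $k=1$. There is $\epsilon_1>0$ such that, as $\epsilon$ runs over $(0,\epsilon_1)$, the critical set remains $[0,p]$, while $\beta$ varies continuously and takes every value in $\big(\frac p{2(1-p)},\frac12\big)$.*

Consequently, no quantity depending only on the class, the distribution and the critical set can equal the local exponent in general.

### 5.3 When it does not exist

**Theorem 5.3** *Let $0<p<p_\epsilon$. There is a subfamily of $\Gamma_{p,1}$, with the single critical set $[0,p]$, for which $\log(\rho_ne^{nh_*})/\log n$ has lower limit $-1/2$ and upper limit $\lambda/\vartheta-1/2$.*

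Thus formula (6) of [19] fails for general VC classes, even at the level of exponents.

## 6 Conclusions and Open Questions

At a fixed deviation level, we have reached the following picture.

- For tame pairs, the tail has a complexity exponent, and it is carried by the critical sets.
- Under an additional doubling condition, $\beta+1/2$ is a covering dimension. In general $\beta$ is given by a capacity and may depend continuously on $\epsilon$.
- Finite VC dimension alone does not guarantee an exponent.

We do not know the form of the factor $n^{o(1)}$, nor whether $\beta$ is always piecewise analytic in $\epsilon$. Untruncated Gaussian densities and the regime $\epsilon\to0$ are not covered by Proposition 4.3 and Theorem 4.1.

## Appendix - Proofs

We write $N$ for the counting measure of the sample, or of the Poisson process under consideration. Constants $K$ may change from line to line. They may depend on fixed parameters, but not on $n$ or on the centre $C$. Estimates hold for large $n$, uniformly in $C$.

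We use Haussler's theorem [10]: for a class of VC dimension $v$, a probability $Q$ and $\delta\le1$, every subfamily which is $\delta$-separated for $Q(\cdot\,\Delta\,\cdot)$ has at most $K(v)\delta^{-v}$ members. Hence there are $\delta$-nets of that size.

### A.1 Small sets and first reductions

**Lemma A.1** *Let $\mathcal B$ have VC dimension at most $v$, and suppose $Q(B)\le\delta\le1$ for all $B\in\mathcal B$, where $\delta>0$. For $k\ge1$ i.i.d. points of law $Q$, let $S=\sup_BN(B)$. Then, for $u\ge0$ and $K=K(v)$,*
$$\mathbb Ee^{uS}\le K(k+1/\delta)^v\exp(Ke^uk\delta).$$
*With a larger $K$, the same holds for a Poisson process of intensity $kQ$, provided $Ke^u\delta\le1$.*

*Proof.* Let $m\ge8k\delta$ be an integer, and draw a ghost sample of size $k'=\lfloor m/(2\delta)\rfloor$. A given $B$ contains at most $m$ ghost points with probability at least $1/2$. So $\mathbf{Pr}\{S\ge m\}$ is at most twice the probability that some $B$ contains at least $m$ sample points and at most $m$ ghost points.

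Condition on the pooled sample. By Sauer's lemma there are at most $(2m)^v(k+1/\delta)^v$ traces. A trace with $j$ points must have at least $l=\max(m,j-m)\ge j/2$ of them in the first sample. This has probability at most $\binom jl\big(k/(k+k')\big)^l\le(8k\delta/m)^m$. Thus
$$\mathbf{Pr}\{S\ge m\}\le2(2m)^v(k+1/\delta)^v(8k\delta/m)^m,$$
and this is trivially true for $1\le m<8k\delta$. Multiply by $e^{um}$ and sum, using $m\le2^m$ and $m^m\ge m!$. For a Poisson process, average over the number of points and apply Cauchy-Schwarz. ∎

**Reduction to (2).** Put $h(0)=\infty$. Since $h\to\infty$ at $0$ and $h$ is strictly increasing near $1-\epsilon$, there are $a,c>0$ such that $h\ge h_*+c$ at all points of $J\cap[0,1-\epsilon)$ outside $(a,1-\epsilon-a)$. Cover the corresponding sets by a finite $\delta$-net.

If one of these sets deviates, then either a net point satisfies $\mu_n-\mu>\epsilon-\delta-\eta$, or a symmetric difference of measure at most $\delta$ contains at least $\eta n$ points. For small $\eta$ and $\delta$, Chernoff's bound gives probability $O(e^{-n(h_*+c/2)})$ for the first event. Lemma A.1, with $u=(h_*+c+2)/\eta$ and $\delta\le e^{-u}/K$, gives the same for the second. Sets of measure at least $1-\epsilon$ never deviate.

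On the other hand, Stirling's formula, applied to one set with $h(\mu(C))\le h_*+1/n$, gives
$$\rho_n\ge n^{-1/2}e^{-nh_*}/K.\tag{3}$$
We may therefore assume (2), and this reduction preserves tameness. Then $a\le g_C\le1/a$ and $\epsilon\le\lambda\le\bar\lambda:=2\log(1/a)$.

From now on, $\mathcal B$ is the class of Boolean combinations of at most four members of $\Gamma$. Its VC dimension $v$ is bounded in terms of $V$. Let $S(t)$ be the supremum of $N(B)$ over $B\in\mathcal B$ with $\mu(B)\le tL/n$. Take $n$ i.i.d. points, or a Poisson process of mean $n$, from a law whose density with respect to $\mu$ is at most $a^{-2}$. Lemma A.1 yields:

- **(S1)** For all $u$ and $t$, we have $\mathbb Ee^{uS(t)}\le n^K$.
- **(S2)** For every $u$ there is $\delta>0$ such that $\mathbb Ee^{uS(\delta)}\le n^{v+2}$. In particular, given $\eta,b>0$, we have $\mathbf{Pr}\{S(\delta)>\eta L\}\le n^{-b}$ for a small enough fixed $\delta$.

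Put $\xi(C)=N(C)-n\mu(C)-n\epsilon$, so that $C$ deviates exactly when $\xi(C)>0$. Then
$$\prod_{i=1}^ng_C(X_i)=\exp\{nh(\mu(C))+\lambda\xi(C)\}.\tag{4}$$

**Lemma A.2** *(i) If $h(\mu(C))\ge h_1$ on a subfamily, then one of its members deviates with probability at most $n^Ke^{-nh_1}$.*

*(ii) For every $b$ there is $t_0\ge1$ such that two sets at distance greater than $t_0$ both deviate, somewhere in $\Gamma$, with probability at most $n^{-b}e^{-nh_*}$.*

*Proof.* For (ii), take the whole family and $h_1=h_*$. Choose a net of the subfamily at $\mu$-distance $1/n$, of size at most $Kn^V$, and put $S=S(1/L)$. The net point of a deviating set satisfies $\xi\ge-1-S$. By (4), two net points $C_0,C_1$ both satisfy this with probability at most
$$e^{-nh_1}\,\mathbb E\Big[e^{\bar\lambda(1+S)}\prod_i\sqrt{g_{C_0}g_{C_1}}(X_i)\Big]\le Kn^{v+2}e^{-nh_1}\Big(\int\sqrt{g_{C_0}g_{C_1}}\,d\mu\Big)^n.$$
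Here (S2) is applied under the density proportional to $\sqrt{g_{C_0}g_{C_1}}$.

On $C_0\Delta C_1$, one density is at least $1+\epsilon$ and the other at most $1-\epsilon$. So the integral is at most $1-\epsilon^2\mu(C_0\Delta C_1)/2$. Sum over $C_0=C_1$ for (i), and over pairs at distance at least $t_0-1$ for (ii). ∎

### A.2 Reduction of one ball to a Poisson problem

Let $w(C,t)$ be the probability that $\Gamma(C,t)$ contains a deviating set. Put
$$Y(A)=\int_A\sigma\,(dN-n\,d\mu),\qquad M=\sup_{A\in\mathcal A}Y(A).$$
Then $\xi(C\Delta A)=\xi(C)+Y(A)$ and $0\le M\le S(t)+tL$. Define $Z(C,t)=\mathbb Ee^{\lambda M}\ge1$, where now $N$ is a Poisson process of intensity $\Lambda$.

**Lemma A.3** *For fixed $t$, we have $w(C,t)=n^{-1/2+o(1)}e^{-nh(\mu(C))}Z(C,t)$.*

*Proof.* Let $q=\mu(C)$. Let $M_k$ denote $M$ for $k$ i.i.d. points from $\mu(\cdot\mid C)$ together with $n-k$ i.i.d. points from $\mu(\cdot\mid C^c)$. Put $x_k=n(q+\epsilon)-k$ and $b_k=\mathbf{Pr}\{\mathrm{Bin}(n,q+\epsilon)=k\}$. By (4),
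$$w(C,t)e^{nh(q)}=\sum_kb_ke^{\lambda x_k}\,\mathbf{Pr}\{M_k>x_k\}.$$

Choose a large constant $K_1$. The terms with $x_k<-K_1L$ sum to at most $1/n$. Those with $x_k>K_1L$ sum to at most $\mathbb E[e^{\lambda M};M>K_1L]$, computed for $n$ i.i.d. points of law $g_C\mu$. By (S1) this is at most $1/n$, and the same bound holds for the Poisson process. For the remaining terms, $b_k$ is within constant factors of $n^{-1/2}$.

For such $k$, build the configuration of $M_k$ and the Poisson process from the same two i.i.d. sequences. Except with probability $e^{-n^{1/4}}$, the two configurations differ only among $O(n^{2/3})$ points with prescribed indices. Apply Lemma A.1 to these points, with a large fixed $u$. For any $\eta,b>0$ we get $\mathbf{Pr}\{|M_k-M|>\eta L\}\le n^{-b}$, where $M$ is the Poisson version.

The middle sum is therefore bounded above and below, up to constant factors and a negligible error, by
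$$n^{-1/2}\sum_{|x_k|\le K_1L}e^{\lambda x_k}\,\mathbf{Pr}\{M>x_k\mp\eta L\}.$$
Summing the geometric series inside the expectation shows that these quantities are within constant factors of $n^{-1/2\pm\lambda\eta}Z(C,t)$. As $Z\ge1$, the omitted terms are negligible. ∎

By (S2) and Jensen's inequality, for each $u\ge\bar\lambda$ and all small $\delta$, we have $Z(C,\delta)\le n^{\lambda\delta+(v+2)\lambda/u}$. Hence for every $\eta>0$ there is $\delta>0$ such that
$$w(C,\delta)\le n^{-1/2+\eta}e^{-nh_*}.\tag{5}$$

### A.3 The capacity of one ball

In this subsection $C$ and $t$ are fixed, $N$ is Poisson with intensity $\Lambda$, and $Z=Z(C,t)$. Note that $\Lambda(A)\le tL/a$ for $A\in\mathcal A$. For a tilt $s=(A,f)$, put
$$\ell_s(B)=\exp\Big\{\int_{A\cap B}\log f\,dN-\int_{A\cap B}(f-1)\,d\Lambda\Big\}.$$
Then $\ell_s:=\ell_s(A)$ is the density of the Poisson law $Q_s$ whose intensity is multiplied by $f$ on $A$.

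**Lemma A.4** $Z\ge n^{-o(1)}\mathrm{Cap}(C,t)$.

*Proof.* Let $E_s$ be the event that
$$Y(A)\ge y(s)-L^{4/5}\quad\text{and}\quad\log\ell_s(A')\le I_s(A')+L^{4/5}\ \text{ for all }A'\in\mathcal A.$$
Under $Q_s$, the variable $Y(A)$ has mean $y(s)$ and variance $O(L^{3/2})$, and $\log\ell_s(A')$ has mean $I_s(A')$.

Dudley's entropy integral and Haussler's bound (see [17]) give, for fixed points $x_i$, reals $c_i$ and independent random signs,
$$\mathbb E\sup_{A'}\Big|\sum_i\pm c_i\mathbb 1_{A'}(x_i)\Big|\le K\Big(\sum_ic_i^2\Big)^{1/2}.$$
Symmetrizing with an independent copy of the process, we obtain
$$\mathbb E_{Q_s}\sup_{A'}|\log\ell_s(A')-I_s(A')|\le K\Big(\int_Af\log^2f\,d\Lambda\Big)^{1/2}\le KL^{3/4}\log L.$$
So $Q_s(E_s)\ge1/2$ for every $s$.

Let $\pi$ be a finitely supported probability measure, and put $W=\int\ell_s\mathbb 1_{E_s}\,d\pi(s)$. Then $\mathbb EW\ge1/2$, and Cauchy-Schwarz gives $1/4\le Z\,\mathbb E[W^2e^{-\lambda M}]$. For $s'=(A',f')$, we have on $E_s$
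$$e^{-\lambda M}\ell_s\le n^{o(1)}e^{I_s(A')-\lambda y(s)}\,\ell_s(A\setminus A').$$
The variables $\ell_s(A\setminus A')$ and $\ell_{s'}$ are independent with mean one. Using this bound and the one with $s$ and $s'$ exchanged, we find
$$\mathbb E\big[\ell_s\mathbb 1_{E_s}\ell_{s'}\mathbb 1_{E_{s'}}e^{-\lambda M}\big]\le n^{o(1)}\kappa(s,s').$$
Hence $1/4\le n^{o(1)}Z\,\mathcal E(\pi)$. ∎

Call a tilt $(A,f)$ *$(m,R)$-simple* if $1/R\le f\le R$ and $f$ is constant on the cells of a partition of $A$ generated by $C$ and $m$ members of $\mathcal A$. We write $|\pi|$ for the total mass of a measure.

**Lemma A.5** *For every $\eta>0$ there are $m$ and $R$, independent of $n$ and $C$, with the following property. If a finite measure $\pi$ on $\mathcal A$ satisfies*
$$\int e^{I_s(A')}\,\pi(dA')\ge e^{\lambda y(s)}\quad\text{for every }(m,R)\text{-simple }s,\tag{6}$$
*then $Z\le n^\eta|\pi|$.*

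*Proof.* It suffices to obtain the exponent $(3\bar\lambda+3)\eta$.

*Choice of constants.* Let $\mathcal A_0$ be a net of $\mathcal A$ at $\mu$-distance $1/n$, of size at most $Kn^V$. Apply Haussler's theorem to $\Lambda$ restricted to a set $A\in\mathcal A$. For each $\delta>0$ we get a list $A_1,\dots,A_{m(\delta)}\in\mathcal A$, with $m(\delta)$ independent of $n$ and $A$, such that every $A'\in\mathcal A$ satisfies $\Lambda(A\cap(A'\Delta A_i))\le\delta L$ for some $i$. Let $\mathcal P_\delta(A)$ be the partition of $A$ generated by $C$ and this list.

By (S1) and Cauchy-Schwarz, there is $b$ such that an event of probability at most $4n^{-b}$ contributes at most $1/2$ to $Z$. Choose the following constants in order.

1. Choose $K_1$ so that $\sup_{\mathcal A}N(A)\le K_1L$, except with probability $n^{-b}$.
2. Choose $R\ge\max\{e,t/(a\eta)\}$ so that $(eK_1/(\eta R))^{\eta L}\le n^{-b-V-1}$.
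3. Put $\eta_1=\eta/(3R\log R)$. By (S2), choose $\delta_1\le\eta_1$ so that, except with probability $n^{-b}$, every $B\in\mathcal B$ with $\Lambda(B)\le\delta_1L$ has $N(B)\le\eta_1L$. Put $m=m(\delta_1)$.
4. Put $\eta_2=\eta_1/(m+1)$, and choose $\delta_2\le\eta_2$ in the same way.

Consider all unions $B$ of cells of $\mathcal P_{\delta_1}(A)$, for $A\in\mathcal A_0$, such that $\Lambda(B)\le K_1L/R$. There are $O(n^V)$ of them. By item 2 and the Poisson tail bound, they all satisfy $N(B)\le\eta L$, except with probability $n^{-b}$. Let $G$ be the intersection of these four good events.

Moving the mass of $\pi$ to the nearest points of $\mathcal A_0$ changes (6) by a bounded factor. So we may assume that $\pi$ is carried by $\mathcal A_0$.

*A tilt fitted to the sample.* On $G$, let $A$ maximize $Y$ over $\mathcal A_0$, so that $M\le Y(A)+\eta L+1$. On each cell $B$ of $\mathcal P_{\delta_1}(A)$, let $f$ be the point of $[1/R,R]$ nearest to $N(B)/\Lambda(B)$. Null cells almost surely contain no point and can be ignored. The tilt $s=(A,f)$ is simple.

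The cells whose ratio exceeds $R$ have total $\Lambda$-measure at most $K_1L/R$, so they contain at most $\eta L$ points. Therefore
$$\sum_B|N(B)-f\Lambda(B)|\le\eta L+\Lambda(A)/R\le2\eta L.$$
Since $\sigma$ is constant on cells,
$$M\le y(s)+3\eta L+1.\tag{7}$$

On every cell, $(\log f)\,(N(B)-f\Lambda(B))\ge0$, which says that $I_s(B)\le\log\ell_s(B)$. Summing over cells gives $I_s(A_i)\le\log\ell_s(A_i)$ for each member $A_i$ of the list. Inside $A$, any $A'\in\mathcal A$ differs from some $A_i$ by a set whose $\Lambda$-measure and number of points are both at most $\eta_1L$. Consequently
$$I_s(A')\le\log\ell_s(A')+\eta L\qquad\text{for all }A'\in\mathcal A.\tag{8}$$

*Removing the dependence on the fitted tilt.* For $A'\in\mathcal A_0$, define
$$\hat\ell(A')=\prod_{B\in\mathcal P_{\delta_2}(A')}\ \sup_{x\ge0}\,x^{N(B)}e^{-(x-1)\Lambda(B)}.$$
Extend $f$ by $1$ outside $A$. It is then a function of the indicators of $C,A,A_1,\dots,A_m$, with values in $[1/R,R]$. Replace each of the last $m+1$ sets by its approximant in the $\delta_2$-list of $A'$.

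The resulting function is constant on the cells of $\mathcal P_{\delta_2}(A')$. On $A'$ it agrees with $f$ outside a set whose $\Lambda$-measure and number of points are at most $(m+1)\eta_2L=\eta_1L$. Thus
$$\log\ell_s(A')\le\log\hat\ell(A')+\eta L.\tag{9}$$

For a cell $B$ and an integer $j$, the expectation of its factor in $\hat\ell(A')$ on the event $\{N(B)=j\}$ is a supremum of Poisson probabilities, hence at most one. By independence,
$$\mathbb E[\hat\ell(A');G]\le(K_1L+1)^{2^{m(\delta_2)+1}}=n^{o(1)}.$$
Combining (6)-(9), we have on $G$
$$e^{\lambda M}\le Kn^{(3\lambda+2)\eta}\int\hat\ell(A')\,\pi(dA').$$
Hence $Z\le1/2+n^{(3\lambda+2)\eta+o(1)}|\pi|$. Since $Z\ge1$, the lemma follows. ∎

**Corollary A.6** $Z(C,t)=n^{o(1)}\mathrm{Cap}(C,t)$.

*Proof.* For fixed $n$, the kernel $\kappa$ lies between two positive constants. Let $\mathcal E^*=1/\mathrm{Cap}(C,t)$, and choose a finitely supported probability $\pi$ with $\mathcal E(\pi)\le\mathcal E^*+z^2$. Expand the inequality $\mathcal E((1-z)\pi+z\delta_s)\ge\mathcal E^*$. For small enough $z>0$, it gives $\int\kappa(s,s')\,d\pi(s')\ge\mathcal E^*/2$ for all $s$.

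Since $\kappa(s,s')\le e^{I_s(A')-\lambda y(s)}$, the image of $2\pi/\mathcal E^*$ on $\mathcal A$ satisfies (6). Apply Lemmas A.5 and A.4. ∎

### A.4 Gluing the balls - Proof of Theorem 4.6

**Lemma A.7** *Let $\omega$ be a probability on $\Gamma$ with $\omega(\Gamma(C,1))\ge n^{-b}$ for all $C\in\Gamma$. Take $t_0$ from Lemma A.2 for the exponent $b+1$, and put*
$$\Phi(t)=\int\frac{w(C,t)}{\omega(\Gamma(C,3t))}\,\omega(dC).$$
*Then, for every fixed $k\ge1$,*
$$n^{-b/k}\rho_n\le\sum_{j=0}^{k-1}\Phi(4^jt_0)\le2k\rho_n.$$

*Proof.* Let $D_t$ be the random set of centres $C$ for which $\Gamma(C,t)$ contains a deviating set. Then $\Phi(t)$ is the expectation of
$$F_t=\int_{D_t}\frac{\omega(dC)}{\omega(\Gamma(C,3t))}.$$
Let $t\ge t_0$. If nothing deviates, $F_t=0$. Outside the exceptional event of Lemma A.2, the set $D_t$ has diameter at most $3t$, so $F_t\le1$. In all cases $F_t\le n^b$. With (3), this gives $\Phi(t)\le2\rho_n$.

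If $\hat C$ deviates, then $F_t\ge\omega(\Gamma(\hat C,t))/\omega(\Gamma(\hat C,4t))$. The product of these ratios over $t=4^jt_0$, $0\le j<k$, is at least $n^{-b}$. So one of them is at least $n^{-b/k}$. ∎

*Proof of Theorem 4.6.* Let $\omega$ be uniform on a $1$-net of size at most $n^V$, so that $b=V$. Take $T=\{4^jt_0:0\le j<k\}$ with $V/k<\eta/2$.

Let $t\ge t_0$, and let $\mathcal N$ have mutual distances greater than $3t$. It has at most $n^V$ members, and the balls $\Gamma(C,t)$, $C\in\mathcal N$, are more than $t_0$ apart. Lemma A.2 and (3) give
$$\sum_{C\in\mathcal N}w(C,t)\le2\rho_n.\tag{10}$$

Conversely, as in the Caro-Wei argument, order the net at random and keep each point which comes first in its own ball of radius $3t$. The points kept form such a family $\mathcal N$, and the expectation of $\sum_{\mathcal N}w(C,t)$ is exactly $\Phi(t)$. We conclude by Lemma A.7, Lemma A.3 and Corollary A.6. ∎

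### A.5 Proofs of Theorems 4.1 and 4.2 and of Proposition 4.3

In definable formulas we treat $n$ as a real variable. We use three standard facts [8]: uniform finiteness, definable choice, and the existence of limits, possibly infinite, for definable functions of one variable.

**Lemma A.8** *Let $F(z,y,n)$ be definable, with $z\in[0,1]^D$. Suppose $0\le F\le n^b$ and $\int F\,dz\ge n^{-b}$ for large $n$. Then there is a definable $G(y,n)$ such that $G\le\int F\,dz\le KL^DG$ for large $n$, uniformly in $y$.*

*Proof.* For a function of one variable, put $\|F\|_*=\sup_{x>0}x\,|\{F\ge x\}|$. By uniform finiteness, lengths in a definable family of subsets of $[0,1]$ are definable. So this operation preserves definability, and it also preserves the bound $n^b$. Integrating over levels gives
$$\|F\|_*\le\int F\le n^{-b-1}+(2b+1)L\,\|F\|_*.$$
Apply the operation to each coordinate in turn. The accumulated additive error is $O(L^Dn^{-b-1})$, which is absorbed by the lower bound on the integral. ∎

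**Selectors.** Let $\mathcal S\subset[0,1]^D$ be nonempty and definable, possibly with parameters, and let $c>0$. Use the sup norm. Definable choice gives a definable map $\tau:[0,1]^D\to\mathcal S$ with $|\tau(z)-z|\le\inf_{s\in\mathcal S}|s-z|+n^{-c}$. Then
$$\mathrm{Leb}\{z:|\tau(z)-s|\le3n^{-c}\}\ge n^{-cD}\qquad\text{for every }s\in\mathcal S.\tag{11}$$
We take $c=1+2/\zeta$.

**Lemma A.9** *Let $(\Gamma,\mu)$ be tame. For fixed $t,\eta>0$ there is a definable $\tilde Z(\theta,n)$ such that $n^{-3\eta}\le Z(C_\theta,t)/\tilde Z(\theta,n)\le n^{3\eta}$ for all $\theta$ and all large $n$.*

*Proof.* Take $m$ and $R$ from Lemma A.5. A simple tilt is described by $m+1$ parameters in $\Theta$ and $2^{m+1}$ values in $[1/R,R]$. After rescaling, these descriptions form a set $\mathcal S\subset[0,1]^D$ which depends definably on $(\theta,n)$.

By inclusion-exclusion, $\kappa$ is definable on $\mathcal S\times\mathcal S$. It satisfies $n^{-K_2}\le\kappa\le n^{K_2}$ for some constant $K_2$. By the Hölder condition, $\log\kappa$ changes by at most $1$ when one argument moves by at most $3n^{-c}$. Let $\tau$ be a selector for $\mathcal S$. For a weight $u$ on the cube, put
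$$Uu(s)=\int\kappa(s,\tau(z))\,u(z)\,dz.$$

We construct a weight in a bounded number of definable steps. Start from $u_0=n^{-K_2}$ and $W_{-1}=[0,1]^D$. Given $u_j$, Lemma A.8 provides a definable $G_j$ with
$$G_j(z)\le Uu_j(\tau(z))\le n^\eta G_j(z).$$
Put $W_j=\{z\in W_{j-1}:G_j(z)<1\}$. Let $u_{j+1}=n^\eta u_j$ on $W_j$, and $u_{j+1}=u_j$ elsewhere. Stop after a fixed number $k$ of steps, with $\eta k\ge2K_2+cD$, and write $u=u_k$. Let $j(z)\in\{0,\dots,k\}$ be the number of times the weight of $z$ was increased.

*The potential is large everywhere.* Fix $s\in\mathcal S$ and consider the set in (11). If it contains a point $z$ with $j(z)=j<k$, then $G_j(z)\ge1$, and so $Uu(s)\ge e^{-1}Uu_j(\tau(z))\ge e^{-1}$. Otherwise $u=n^{\eta k-K_2}$ throughout that set, and $Uu(s)\ge n^{\eta k-2K_2-cD}\ge1$. In both cases $Uu(s)\ge e^{-1}$, and Lemma A.5 gives
$$Z\le e\,n^\eta\int u.$$

*The energy is small.* Let $j(z)=j$. On $\{z':j(z')\le j\}$ we have $u=u_j$, so
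$$\int_{j(z')\le j}\kappa(\tau(z),\tau(z'))\,u(z')\,dz'\le Uu_j(\tau(z))\le n^{2\eta}.$$
The last inequality is clear for $j=0$. For $j\ge1$ it follows from $u_j\le n^\eta u_{j-1}$ and $z\in W_{j-1}$. By symmetry of $\kappa$, the image of $u\,dz$ under $\tau$ has energy at most $2n^{2\eta}\int u$.

Normalize this measure and approximate it by the empirical measure of many independent draws. As $\kappa$ is bounded, we obtain $\mathrm{Cap}(C_\theta,t)\ge\frac12n^{-2\eta}\int u$. Lemma A.4 then gives
$$Z\ge n^{-2\eta-o(1)}\int u.$$

The weight $u$ is definable in $(z,\theta,n)$ and lies between fixed powers of $n$. A last application of Lemma A.8 to $\int u$ provides $\tilde Z$. ∎

*Proof of Theorem 4.1.* Cover $\Gamma$ by at most $n^V$ balls of a small fixed radius $\delta$. Then (5) and (3) give
$$n^{-1/2-o(1)}\le\rho_ne^{nh_*}\le n^{V-1/2+o(1)}.\tag{12}$$

Let $\tau$ be a selector for $\Theta$, and let $\omega$ be the image of Lebesgue measure under $z\mapsto C_{\tau(z)}$. By (11) and the Hölder condition, Lemma A.7 applies with a fixed $b$. Given $\eta>0$, take $k\ge b/\eta$ in that lemma.

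In each of the $k$ integrals $\sqrt n\,e^{nh_*}\Phi(4^jt_0)$, replace the numerator by a definable function using Lemmas A.3 and A.9. Replace the denominator using Lemma A.8. Up to factors $n^{\pm5\eta}$, the quantity $\sqrt n\,e^{nh_*}\rho_n$ is then the integral over a cube of a nonnegative definable function. This function is bounded by a power of $n$, and by (12) its integral is at least a negative power of $n$.

Lemma A.8 now gives a definable function $G(n)>0$ such that, for large integers $n$,
$$\big|\log(\sqrt n\,e^{nh_*}\rho_n)-\log G(n)\big|\le6\eta\log n.$$
The function $\log G(n)/\log n$ is definable, so it has a limit, which is finite by (12). The upper and lower limits of $\log(\rho_ne^{nh_*})/\log n$ thus differ by at most $12\eta$. Since $\eta$ is arbitrary, they coincide. ∎

*Proof of Theorem 4.2.* By the Hölder condition, a critical set $\gamma$ is the limit of $C_{\theta'}$ as $\theta'\in\Theta$ tends to some point of $\overline\Theta$. Hence $\theta\mapsto\mu(C_\theta\Delta\gamma)$ is definable. The subfamily $\{C:\mu(C\Delta\gamma)<\alpha\}$ is therefore tame, and it has the same rate $h_*$. Theorem 4.1 gives $\beta(\gamma,\alpha)$. This number is nondecreasing in $\alpha$ and lies in $[-1/2,\beta]$.

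By compactness and Lemma A.2(i), a subfamily whose closure contains no critical set is exponentially negligible compared with $e^{-nh_*}$. Applied to annuli around $\gamma$, this proves the assertion on isolated critical sets.

Suppose finally that $\beta(\gamma)<\beta$ for every $\gamma$. Then each critical set has a neighbourhood with exponent below $\beta$, and finitely many such neighbourhoods cover all critical sets. The rest of $\Gamma$ is negligible, so the union bound contradicts Theorem 4.1. ∎

*Proof of Proposition 4.3.* The set $C_\theta$ is a fixed Boolean combination of sets $\{P_j(\cdot,\theta)>0\}$, for polynomials of degree at most some $l\ge1$. In particular the VC dimension is finite. Moreover $C_\theta$ depends only on the coefficient vectors of the $P_j(\cdot,\theta)$, each normalized to be a unit vector or zero. We take these vectors, rescaled into a cube, as the new parameter. They range over a semialgebraic set.

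A function is *constructible* if it is a finite sum of products of globally subanalytic functions and their logarithms. Parametric integrals of integrable globally subanalytic functions are constructible ([6], and [5, Theorem 1.3]). So the measures of intersections are definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [9].

It remains to check the Hölder condition. A constructible function which tends to zero at infinity does so at a polynomial rate [5, Proposition 1.5]. Hence, for some $c'>0$ and all large $R$, the set of $x$ where either $|x|$ or the density exceeds $R$ has $\mu$-measure at most $R^{-c'}$.

Let $P,P'$ have unit coefficient vectors at distance $\delta$. On $Q=[-R,R]^d$, they can differ in sign only where $|P|\le KR^l\delta$. The Brudnyi-Ganzburg inequality [4] states that
$$\sup_Q|P|\le(4d|Q|/|E|)^l\sup_E|P|$$
for measurable $E\subset Q$. Since $\sup_Q|P|\ge1/K$, the region of disagreement in $Q$ has volume at most $KR^{d+1}\delta^{1/l}$. Therefore
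$$\mu(\{P>0\}\Delta\{P'>0\})\le R^{-c'}+KR^{d+2}\delta^{1/l}.$$
Take $R$ to be a small negative power of $\delta$. The zero vector is isolated from the unit sphere and needs no argument. ∎

### A.6 Proofs for Section 5

*Proof of Proposition 5.1.* By Lemma A.2(i) and (3), there is $K_3$ such that sets with $h(\mu(C))>h_*+K_3L/n$ are negligible. By doubling, the other sets are covered by $K\mathcal M(K_3L/n)$ balls of any fixed radius for $\mathrm{dist}$. So (5) gives
$$\rho_ne^{nh_*}\le n^{-1/2+o(1)}\mathcal M(K_3L/n).$$

Take a maximal subset of $\{C:h(\mu(C))\le h_*+1/n\}$ with mutual distances greater than $3t_0$. By doubling it has at least $L^{-K}\mathcal M(1/n)$ members. Now (10), Lemma A.3 and $Z\ge1$ give
$$\rho_ne^{nh_*}\ge n^{-1/2-o(1)}\mathcal M(1/n).$$

Finally, $\mathcal M(\delta)\le K\mathcal M(\delta')$ whenever $\delta\le\delta'\le2\delta$. The two bounds thus extend from these sequences to all small $\delta$, and Theorem 4.1 concludes. ∎

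*Proof of Theorem 5.2.* Put $\psi(x)=x-r(1-e^{-x})$. This function is strictly convex and vanishes at $0$ and $\vartheta$. Direct differentiation gives $h'(p)=\psi(\lambda)$. So $p<p_\epsilon$ is equivalent to $\lambda<\vartheta$.

Since $h$ decreases on $(0,p]$, the only critical set is $C=[0,p]$. By convexity, $h(p-x)\ge h(p)+|h'(p)|x$. By Lemma A.2(i), the sets outside $\Gamma(C,t)$ are negligible for a large fixed $t$. Lemma A.3 then gives
$$\rho_ne^{nh_*}=n^{-1/2+o(1)}Z(C,t).\tag{13}$$
Here $Y(A)=n|A|-N(A)$, and $N$ has rate $rn$ on $[0,p]$. In particular $\mathbb Ee^{\vartheta Y(A)}=e^{n|A|\psi(\vartheta)}=1$.

*Upper bound.* Shrink each removed interval so that its endpoints lie on the grid of mesh $1/n$. This lowers $Y$ by at most $2k$ and leaves at most $K(nL)^k$ possible sets. Thus $\mathbb Ee^{\vartheta M}\le K(nL)^k$, and Jensen's inequality gives $Z\le n^{k\lambda/\vartheta+o(1)}$.

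*Lower bound.* Put $c_0=1/(\vartheta\psi'(\vartheta))$ and take $t\ge kc_0$. Choose disjoint intervals of length $c_0L/n$ in $[0,p]$, arranged in $k$ groups of $n'\asymp n/L$ intervals each. Let $\pi$ select one interval uniformly and independently from each group, with $f=e^{-\vartheta}$ on their union. Each selected interval has gain and information
$$c_0L(1-re^{-\vartheta})=L/\vartheta,\qquad c_0Lr\,\phi(e^{-\vartheta})=L.$$
Hence
$$\mathcal E(\pi)=n^{-k\lambda/\vartheta}\Big(1+\frac{n-1}{n'}\Big)^k=n^{-k\lambda/\vartheta+o(1)}.$$
Lemma A.4 gives $Z\ge n^{k\lambda/\vartheta-o(1)}$, which proves the formula for $\beta$.

*Range of values.* Fix $\epsilon$. The ratio $\lambda/\vartheta$ is continuous in $p$ and equals $1$ at $p_\epsilon$. It tends to $0$ as $p\to0$, because $\lambda=O(\log(1/p))$ and $\vartheta\sim\epsilon/p$. This proves item 1.

Now fix $p<1/2$. As $\epsilon\to0$, we have $\lambda\sim\epsilon/(p(1-p))$ and $\vartheta\sim2\epsilon/p$. So $\lambda/\vartheta\to1/(2(1-p))<1$. The ratio tends to infinity as $\epsilon\uparrow1-p$. Taking for $\epsilon_1$ the first level at which it equals $1$ proves item 2. ∎

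*Proof of Theorem 5.3.* Let $n_j=2^{4^j}$. Keep $[0,p]$ and the sets whose removed interval has length $c_0\log n_j/n_j$ for some $j$. Formula (13) remains valid for this subfamily.

Along $n=n_j$, the preceding lower bound applies, and the ratio tends to $\lambda/\vartheta-1/2$. This is the upper limit, by inclusion in $\Gamma_{p,1}$.

Along $n=n_j^2$, every $A\in\mathcal A$ has length $O(L/n^2)$ for large $j$. Then $M\le1$, so $Z\le e^\lambda$ and the ratio tends to $-1/2$. This is the lower limit, by (3). ∎
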